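\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\Flow}{Flow}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Multipartite squashed entanglements from linear entropy formulas:\\
classification and bounds on two-way assisted capacity regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Squashed entanglement is a principal tool for bounding the rates at which a quantum network can distribute entanglement and secret key. Davis, Shirokov, and Wilde showed that its two standard multipartite versions are the same measure. In this work, we ask how many multipartite squashed entanglements there are. We consider every real linear combination of the conditional entropies $H(A_S|E)$, minimized over extensions of a finite-dimensional $m$-party state. We prove that the result is monotone under local operations and classical communication (LOCC) if and only if the coefficients lie in an explicit polyhedral cone. We also prove that two combinations give the same quantity only when they are equal or dual. For three parties, the known formulas generate the cone. For four or more, it contains new measures, in which a conditional mutual information enters with a negative sign. We then show that every element of the cone bounds the energy-constrained, LOCC-assisted capacity region of a network of broadcast channels, under a finite output-entropy condition. The new bounds determine the pairwise entanglement and key rates available to at most five users in any network of erasure channels and energy-constrained lossless bosonic links: entanglement swapping is optimal, even where the cut bounds are not tight. They also exclude part of the cut-set region of the pure-loss broadcast channel with three or more equal receivers and sufficiently small loss. We finally show that, for conference key from a finite-dimensional state, the cone improves on the known squashed bounds by a factor of at most $2(m-1)/m$, which is attained for every even $m\geq4$.
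\end{abstract}

\maketitle

\section{Introduction}

A quantum network is meant to serve many users at once. Some pairs of users want entanglement or a secret key, larger groups want a conference key, and all of them draw on the same channels. Classical communication is cheap by comparison, and so the benchmark for such a network is the region of rates that it can support with unlimited local operations and classical communication (LOCC).

The simplest outer bounds on this region divide the parties into two groups and apply a bipartite converse across the cut \cite{TSW17,P19,BAKE20}. Squashed entanglement \cite{CW04} is well suited to the task, because it controls adaptive protocols over arbitrary channels \cite{TGW14}. It also has multipartite versions, one built from the conditional total correlation and another from the conditional dual total correlation \cite{YHHHOS09,AHS08}. Each gives a bound for every partition of the parties \cite{STW16,BA17}.

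While extending these bounds to energy-constrained channels, Davis, Shirokov, and Wilde \cite{DSW18} found that the two versions coincide. The reason is a duality: replacing the conditioning system by the system that purifies it exchanges the two correlation functions. Half of the known bounds were therefore duplicates. This leaves one measure per partition, and it suggests a question that does not seem to have been asked. \emph{How many multipartite squashed entanglements are there?} Other entropy formulas might collapse onto the known measures in the same way, or they might give measures and bounds that have been missed.

In this paper, we answer the question for all linear formulas in conditional entropies. Given real coefficients $c(S)$, indexed by the subsets $S$ of $m$ parties, we consider
\begin{equation}
E_c(\rho)=\frac12\inf_{\rho_{AE}}\sum_S c(S)H(A_S|E)_\rho
\end{equation}
on finite-dimensional states. Theorem~\ref{thm:class} lists finitely many linear inequalities on $c$ that are necessary and sufficient for $E_c$ to be an LOCC monotone. Theorem~\ref{thm:rigid} shows that $E_c$ determines $c$ up to duality, so the coincidence found in \cite{DSW18} is the only kind that occurs. For three parties the known formulas generate all solutions, but from four parties on they do not. The simplest new formula is
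\begin{equation}
I(A_1;A_2;A_3;A_4|E)+\widetilde I(A_1;A_2;A_3;A_4|E)-I(A_1A_2;A_3A_4|E),
\label{eq:first-new}
\end{equation}
where $I$ and $\widetilde I$ are the total and dual total correlations. Squashed separately, these two give a single measure. Evaluated on the same extension, they leave room to subtract a third term.

We then prove that every monotone of this kind gives an energy-constrained converse for networks of broadcast channels with finite output entropies (Theorem~\ref{thm:converse}). The negative coefficients make the new converses useful. For at most five users and any number of repeaters, joined by erasure channels or energy-constrained lossless bosonic links, they yield the exact region of pairwise entanglement and key rates (Theorem~\ref{thm:five}). The cut bounds of \cite{BA17,P19,BAKE20} can exceed this region by a factor of $4/3$. For the pure-loss broadcast channel with at least three equal receivers and small loss, the new converses exclude rates allowed by all cut bounds (Corollary~\ref{cor:splitter}). This remains so when the cuts are evaluated with the recently determined energy-constrained capacity of the pure-loss channel \cite{P26,FMGL26}. For conference key from a finite-dimensional state, Theorem~\ref{thm:limit} limits the gain over the known squashed bounds to a factor of $2(m-1)/m$, which is sharp for even $m$.

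The closest earlier classification is that of Alhejji and Smith \cite{AS20}, who found all linear entropy formulas that are monotone under local operations, with no communication and no infimum over extensions. Our cone turns out to be the intersection of theirs with its image under the duality of \cite{DSW18}. We borrow from them, and from \cite{ILW07}, the use of secret sharing to prove necessity. Tracking subsystem entropies through local measurements on a pure state goes back to \cite{BPRST00,LPSW05}. Converses for conference key and GHZ rates that go beyond cuts have been developed recently in \cite{NKBT26,S26,SE26,IRT26}. We claim no new conference key capacity here, and a ring of Bell pairs appears only to show that Theorem~\ref{thm:limit} is sharp.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:class} gives the classification and the new measures, and Section~\ref{sec:rigid} shows that duality is the only equivalence. Section~\ref{sec:converse} defines the communication task and proves the general converse, which Sections~\ref{sec:five} and~\ref{sec:boson} apply to repeater networks and to the pure-loss broadcast channel. Section~\ref{sec:limit} treats the limit of the method for conference key, and Section~\ref{sec:concl} lists open questions.

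\section{Background: Entropy Formulas and Private States}
\label{sec:background}

\subsection{Systems, Entropies, and LOCC}

The parties form the set $V=\{1,\ldots,m\}$, with $m\geq2$. Party $j$ holds a system $A_j$. For $S\subseteq V$, we write $A_S$ for the systems in $S$ and $\overline S=V\setminus S$, and we set $A=A_V$ and $V_i=V\setminus\{i\}$. A set $S$ \emph{splits} a set $T$ if $T$ meets both $S$ and $\overline S$. A function $\varphi$ on sets is \emph{increasing} if $\varphi(T)\leq\varphi(T')$ whenever $T\subseteq T'$. Hilbert spaces are separable, logarithms are base two, and $g(x)=(x+1)\log(x+1)-x\log x$.

Let $\{p_x,\rho^x\}$ be a countable ensemble with average $\rho$. For a subsystem $Z$ with $H(Z)_\rho<\infty$, the Holevo information is
\begin{equation}
\chi(Z)=H(Z)_\rho-\sum_xp_xH(Z)_{\rho^x}=\sum_xp_xD(\rho^x_Z\Vert\rho_Z).
\end{equation}
It is non-negative, and by data processing it cannot decrease when $Z$ is enlarged.

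If $K$ has finite dimension $d$, then $H(K|Q)=H(K)-I(K;Q)$ is defined for any system $Q$ \cite{K11}. It satisfies the continuity bound \cite{Winter16}
\begin{equation}
|H(K|Q)_\rho-H(K|Q)_\sigma|\leq2\delta\log d+g(\delta)
\quad\text{if}\quad\tfrac12\Vert\rho-\sigma\Vert_1\leq\delta\leq1 .
\label{eq:afw}
\end{equation}

An LOCC channel has finitely many rounds. In each round, one party applies an instrument with countably many outcomes and announces the result. Whenever all systems are declared finite-dimensional, we take the outcome sets to be finite. The \emph{refinement} of an LOCC channel records the Kraus index of each instrument along with its outcome. Later rounds ignore this extra record, so the average state is unchanged. Each round of the refinement is a \emph{local measurement}: one party applies operators $\{M_x\}$ with $\sum_xM_x^\dagger M_x=I$, which takes pure states to pure states.

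\subsection{Linear Formulas and Their Squashed Versions}

\begin{definition}[Squashed Formula]
A \emph{formula} is a real function $c$ on the subsets of $V$ such that $\sum_Sc(S)=0$. Its \emph{dual} is $c^*(S)=c(\overline S)$. For a finite-dimensional state $\rho_A$, we define
\begin{equation}
I_c(A|E)=\sum_Sc(S)H(A_SE)=\sum_Sc(S)H(A_S|E),\qquad
E_c(\rho_A)=\frac12\inf_{\rho_{AE}}I_c(A|E)_\rho,
\end{equation}
where the infimum is over finite-dimensional extensions of $\rho_A$.
\end{definition}

The zero-sum condition only fixes $c(\emptyset)$, so every linear combination of the conditional entropies is covered. For a family $\mathcal U$ of subsets, we write $c(\mathcal U)=\sum_{S\in\mathcal U}c(S)$.

Let $1_S$ be the function that equals one at $S$ and zero elsewhere. For a set $S$ and a partition $\mathbb G$ of $V$, put
\begin{equation}
\delta_S=1_S+1_{\overline S}-1_\emptyset-1_V,\qquad
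t_{\mathbb G}=\sum_{D\in\mathbb G}1_D-1_V-(|\mathbb G|-1)1_\emptyset .
\end{equation}
The formula $\delta_S$ gives $I(A_S;A_{\overline S}|E)$. The formulas $t_{\mathbb G}$ and $t_{\mathbb G}^*$ give the conditional total and dual total correlations of the blocks of $\mathbb G$. We call these the \emph{partition formulas}, noting that $\delta_S$ is the case of two blocks. The usual multipartite squashed entanglement is $E_{\sq}(\mathbb G)=E_{t_{\mathbb G}}$.

We say that a pure state $\psi_{AEF}$, possibly infinite-dimensional, has \emph{finite entropies} if each of its $m+2$ systems has finite entropy. For such a state we abbreviate $I_c(\psi)=I_c(A|E)_\psi$. Since $H(A_SE)=H(A_{\overline S}F)$, we have $I_c(A|E)_\psi=I_{c^*}(A|F)_\psi$. Taking infima gives
\begin{equation}
E_c=E_{c^*},
\label{eq:duality}
\end{equation}
which is the argument of \cite{DSW18} applied to a general formula. Passing to complements only for the sets that contain a given party $i$ yields the identity that underlies most of our proofs:
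\begin{equation}
I_c(\psi)=\sum_{T\subseteq V_i}\big[c(T)H(A_TE)_\psi+c^*(T)H(A_TF)_\psi\big].
\label{eq:two-sided}
\end{equation}
The system of party $i$ does not appear on the right-hand side.

\subsection{Private States}

Let $T\subseteq V$ with $|T|\geq2$, and suppose that each member of $T$ holds a key register of dimension $d_T$ and a shield register. A private state for $T$ has the form \cite{HHHO05,HA06}
\begin{equation}
\gamma_T=U_T(\Phi_T\otimes\sigma_T)U_T^\dagger,\qquad
|\Phi_T\rangle=\frac{1}{\sqrt{d_T}}\sum_{k=1}^{d_T}|k\rangle^{\otimes|T|}.
\end{equation}
Here $\sigma_T$ is any state of the shields, and the twisting $U_T$ is a unitary on the shields controlled by the key registers. Trivial shields give Bell and GHZ states. As in \cite{STW16,DSW18}, the target of a protocol is a product
\begin{equation}
\gamma=\bigotimes_{|T|\geq2}\gamma_T
\label{eq:target}
\end{equation}
on disjoint registers. In particular, the key of $T$ is secret from the eavesdropper and from all parties outside $T$. A GHZ state and a private state for the same $T$ combine into one private state, and so one rate per set suffices. The \emph{weight} that a formula assigns to $T$ is
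\begin{equation}
w_c(T)=\frac12\sum_{S\text{ splits }T}c(S).
\end{equation}
For example, $w_{\delta_S}(T)$ equals one if $S$ splits $T$, and zero otherwise.

\section{Classification of the Formulas that Give Entanglement Monotones}
\label{sec:class}

\subsection{Admissible Formulas and Local Measurements}

An \emph{up-set} of $V_i$ is a family of subsets of $V_i$ that is closed under taking supersets within $V_i$.

\begin{definition}[Admissible Formula]
A formula $c$ is \emph{admissible} if
\begin{equation}
c(\mathcal U)\geq0\quad\text{and}\quad c^*(\mathcal U)\geq0
\label{eq:admissible}
\end{equation}
for every party $i$ and every up-set $\mathcal U$ of $V_i$.
\end{definition}

The admissible formulas form a polyhedral cone that is invariant under duality. When $\mathcal U$ consists of all subsets of $V_i$, the two numbers in \eqref{eq:admissible} add up to zero. An admissible formula therefore satisfies
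\begin{equation}
\sum_{S\ni i}c(S)=\sum_{S\not\ni i}c(S)=0\quad\text{for all }i.
\label{eq:balance}
\end{equation}
An increasing function is a constant plus a non-negative combination of the indicators of its superlevel sets, and these are up-sets. Thus admissibility is equivalent to requiring that
\begin{equation}
\sum_{T\subseteq V_i}c(T)\varphi(T)\geq0\quad\text{and}\quad
\sum_{T\subseteq V_i}c^*(T)\varphi(T)\geq0
\label{eq:increasing}
\end{equation}
for every $i$ and every increasing function $\varphi$.

\begin{lemma}[Local Measurements]
\label{lem:measure}
Let $c$ be admissible, and let $\psi_{AEF}$ be a pure state with finite entropies. Suppose that a local measurement produces $\psi^x$ with probability $p_x$. Then the entropy of each of the $m+2$ systems does not increase on average, and
\begin{equation}
\sum_xp_xI_c(\psi^x)\leq I_c(\psi).
\label{eq:measure}
\end{equation}
Furthermore, $I_c(\psi)\geq0$.
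\end{lemma}

\begin{proof}
Let party $i$ measure. For a collection $Z$ of systems that excludes $A_i$, we have $\psi_Z=\sum_xp_x\psi^x_Z$, so its entropy drops on average by $\chi(Z)\geq0$. The entropy of $A_i$ equals that of its complement, and this proves the first claim. By \eqref{eq:two-sided},
\begin{equation}
I_c(\psi)-\sum_xp_xI_c(\psi^x)=\sum_{T\subseteq V_i}\big[c(T)\chi(A_TE)+c^*(T)\chi(A_TF)\big].
\end{equation}
Both Holevo informations are increasing in $T$, and so \eqref{eq:measure} follows from \eqref{eq:increasing}.

For the last claim, let each party in turn measure in an orthonormal basis. In every resulting state all of the $A_j$ are pure, so $H(A_SE)=H(E)$ for all $S$ and $I_c$ vanishes. Now apply \eqref{eq:measure} $m$ times.
\end{proof}

\subsection{Admissibility is Necessary and Sufficient}

\begin{theorem}
\label{thm:class}
Let $c$ be a formula. Then $E_c$ is non-increasing under LOCC channels on finite-dimensional states if and only if $c$ is admissible.
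\end{theorem}

\begin{proof}
Suppose that $c$ is admissible and that an LOCC channel takes $\rho_A$ to $\omega_A$. Purify an arbitrary extension of $\rho_A$ to $\psi_{AEF}$, and let $\{p_y,\psi^y\}$ be the ensemble produced by the refinement. Then $\omega_{AEY}=\sum_yp_y\psi^y_{AE}\otimes|y\rangle\langle y|_Y$ extends $\omega_A$, and Lemma~\ref{lem:measure} gives
\begin{equation}
2E_c(\omega_A)\leq I_c(A|EY)_\omega=\sum_yp_yI_c(\psi^y)\leq I_c(\psi).
\end{equation}
Taking the infimum over extensions proves monotonicity.

Conversely, suppose that $E_c$ is monotone. Fix $i$ and an up-set $\mathcal U$ of $V_i$ with $\emptyset\notin\mathcal U$, allowing $\mathcal U$ to be the empty family. We share a bit $s$ by the scheme of \cite{ISN89}. Independently for each $D\in\mathcal U$, give one bit to each member of $D$, uniformly at random subject to the parity of these bits being $s$. Let $z_j$ collect the bits of party $j$, and let $\mathcal Z_s$ be the set of possible strings $z=(z_j)_{j\neq i}$. Define
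\begin{equation}
|\phi^s\rangle=\frac{1}{\sqrt{|\mathcal Z_s|}}\sum_{z\in\mathcal Z_s}|s,z\rangle_{A_i}\otimes\bigotimes_{j\neq i}|z_j\rangle_{A_j},
\qquad\rho=\frac12(\phi^0+\phi^1).
\end{equation}
The set $\mathcal Z_1$ is a translate of $\mathcal Z_0$, so local bit flips turn $\phi^1$ into $\phi^0$. Since party $i$ can read and announce $s$, an LOCC channel takes $\rho$ to $\phi^0$.

We now compare entropies. The marginals of $\phi^0$ and $\phi^1$ on $A_S$ are unitarily equivalent. If $i\in S$ or $S\in\mathcal U$, they are orthogonal, and so $H(A_S)_\rho=H(A_S)_{\phi^0}+1$. Any other $S$ is a subset of $V_i$ that misses a member of every $D\in\mathcal U$. Its bits are then uniform for both values of $s$, and $H(A_S)_\rho=H(A_S)_{\phi^0}$.

Every extension of a pure state is a product state, which implies that $2E_c(\phi^0)=\sum_Sc(S)H(A_S)_{\phi^0}$. Using the trivial extension for $\rho$, we obtain
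\begin{equation}
0\leq2E_c(\rho)-2E_c(\phi^0)\leq c(\mathcal U)+b,\qquad b=\sum_{S\ni i}c(S).
\end{equation}
By \eqref{eq:duality}, the same argument applies to $c^*$ and gives $0\leq c^*(\mathcal U)-b$. The empty family shows that $b=0$. This proves \eqref{eq:admissible} whenever $\emptyset\notin\mathcal U$. The only remaining up-set consists of all subsets of $V_i$, and for it the two sums are $-b=0$ and $b=0$.
\end{proof}

For admissible $c$, the measure $E_c$ is non-negative by Lemma~\ref{lem:measure}. It vanishes on fully separable states, because LOCC prepares them from a pure product state. Flagged extensions show that it is convex, and product extensions show that it is subadditive on tensor products.

\subsection{Three Parties versus Four}

\begin{proposition}
\label{prop:three}
For $m=3$, every admissible formula is a non-negative combination of partition formulas.
\end{proposition}

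\begin{proof}
Put $x_i=c(\{i\})$ and $y_i=c(V_i)$. The up-set $\{V_i\}$ gives $x_i,y_i\geq0$. By \eqref{eq:balance}, the difference $y_i-x_i$ equals $\lambda=-c(\emptyset)-\sum_jx_j$ for every $i$. After passing to $c^*$ if necessary, we may assume that $\lambda\geq0$. Comparing coefficients gives $c=\sum_ix_i\delta_{\{i\}}+\lambda t^*_{\mathbb G}$, where $\mathbb G$ is the partition into singletons.
\end{proof}

\begin{proposition}
\label{prop:new}
Let $\mathbb G$ be a partition of $V$, and let $S$ be a union of some of its blocks. Then
\begin{equation}
s_{\mathbb G,S}=\sum_{D\in\mathbb G}\delta_D-\delta_S
\label{eq:new}
\end{equation}
is admissible. If $S$ and $\overline S$ each contain at least two blocks, then $s_{\mathbb G,S}$ is not a non-negative combination of partition formulas.
\end{proposition}

\begin{proof}
The formula is its own dual, so it suffices to check the first inequality in \eqref{eq:increasing}. Fix $i$, and let $D^{(i)}$ denote whichever of $D$ and $\overline D$ does not contain $i$. For any set $D$ and increasing $\varphi$,
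\begin{equation}
\sum_{T\subseteq V_i}\delta_D(T)\varphi(T)=\varphi(D^{(i)})-\varphi(\emptyset)\geq0.
\end{equation}
If $D$ is the block that contains $i$, then $S^{(i)}\subseteq\overline D=D^{(i)}$. The term of this one block therefore outweighs the subtracted term, which proves admissibility.

For the second claim, note that $s_{\mathbb G,S}(S)=-1$, whereas partition formulas are non-negative on all sets other than $\emptyset$ and $V$.
\end{proof}

Since $\sum_{D\in\mathbb G}\delta_D=t_{\mathbb G}+t^*_{\mathbb G}$, the formula in \eqref{eq:first-new} is the smallest new instance.

\begin{remark}
For the partition into singletons, the value of the new measure on a pure state is $\sum_jH(A_j)-H(A_S)$. Its monotonicity says that an LOCC conversion between pure states cannot remove more entanglement from a cut than it removes from the individual parties in total. This can be read as a quantitative companion to the result of \cite{BPRST00} that an LOCC conversion preserving all single-party entropies can be carried out by local unitaries.
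\end{remark}

\section{Duality is the Only Equivalence between Squashed Formulas}
\label{sec:rigid}

Equation~\eqref{eq:duality} shows that different formulas can define the same measure. To rule out any further coincidence, we construct mixed states for which the infimum over extensions can be evaluated for all formulas at once.

\begin{theorem}
\label{thm:rigid}
Let $c$ and $c'$ be formulas, not necessarily admissible. Then $E_c=E_{c'}$ on all finite-dimensional states if and only if $c'=c$ or $c'=c^*$.
\end{theorem}

\begin{proof}
Sufficiency is \eqref{eq:duality}. Suppose that $E_c=E_{c'}$. We proceed in three steps.

\emph{Step one: pure states determine $c+c^*$.} The function $c+c^*$ is invariant under complements, and its sum over the subsets of $V_m$ is zero. For $D\subsetneq V_m$, take a qubit GHZ state on the parties in $\overline D$, with trivial systems in $D$. On this state,
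\begin{equation}
2E_c=\sum_{S\subseteq V_m,\ S\not\subseteq D}(c+c^*)(S)=-\sum_{S\subseteq D}(c+c^*)(S).
\end{equation}
M\"obius inversion recovers $c+c^*$ from these partial sums. Hence $c+c^*=c'+c'^*$.

\emph{Step two: a family of mixed states.} Let $\nu$ be a vector of $m$ positive integers with odd sum $2k-1$. Write $\nu(S)=\sum_{j\in S}\nu_j$ and
\begin{equation}
\Gamma_\nu=\{S:\nu(S)>\nu(\overline S)\}.
\end{equation}
For a prime $q\geq2k$, consider the polynomial code state \cite{CGL99}
\begin{equation}
|\theta^\nu\rangle=q^{-k/2}\sum_f|f(0)\rangle_R\,|f(1),\ldots,f(2k-1)\rangle,
\end{equation}
where $f$ runs over the polynomials of degree less than $k$ over $\mathbb F_q$. Party $j$ holds $\nu_j$ of the last $2k-1$ registers. Any $k$ values of $f$ are uniform and determine $f$. Thus any $k$ or fewer of the $2k$ registers are maximally mixed.

Let an isometry take $R$ to $EF$. If $S\notin\Gamma_\nu$, then $A_SR$ is maximally mixed, and so $H(A_SE)=\nu(S)\log q+H(E)$. If $S\in\Gamma_\nu$, the same reasoning gives $H(A_SE)=H(A_{\overline S}F)=\nu(\overline S)\log q+H(F)$.

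Now take a probability distribution $p$ on a finite set of such vectors, with one sufficiently large prime $q$ for all of them. Pad each party's registers to a common size, give every party a flag, and set
\begin{equation}
|\Theta^p\rangle_{AR}=\sum_\nu\sqrt{p_\nu}\,|\nu\rangle^{\otimes m}|\theta^\nu\rangle,\qquad\rho^p=\Tr_R\Theta^p .
\end{equation}
Every extension of $\rho^p$ arises from an isometry $R\to EF$. The system $R$ is maximally mixed in each branch, so $H(E)$ and $H(F)$ do not depend on $\nu$. For $S\neq\emptyset,V$, both $S$ and $\overline S$ hold a flag, and the state of $A_SE$ is block diagonal in $\nu$. Therefore
\begin{equation}
H(A_SE)=\sigma(S)+H(E)+\big[H(F)-H(E)\big]\sum_{\nu:\,S\in\Gamma_\nu}p_\nu ,
\label{eq:qss-entropy}
\end{equation}
where $\sigma(S)=H(p)+\sum_\nu p_\nu\min\{\nu(S),\nu(\overline S)\}\log q$. Equation~\eqref{eq:qss-entropy} also holds for $\emptyset$ and $V$ if we put $\sigma(\emptyset)=\sigma(V)=0$.

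By the Araki--Lieb inequality, $|H(F)-H(E)|\leq H(EF)=\log q$. Both extremes are reached, by sending all of $R$ to $E$ or all of it to $F$. It follows that
\begin{equation}
2E_c(\rho^p)=\sum_Sc(S)\sigma(S)-|\ell_c(p)|\log q,\qquad
\ell_c(p)=\sum_\nu p_\nu\,c(\Gamma_\nu).
\end{equation}
Since $\sigma(S)=\sigma(\overline S)$, the first term depends only on $c+c^*$. Step one now gives $|\ell_c(p)|=|\ell_{c'}(p)|$ for all $p$.

\emph{Step three: recovering the coefficients.} For each $S\neq\emptyset,V$, choose a vector $\mu$ of positive integers such that $\mu(T)=\mu(\overline T)$ holds only for $T=S$ and $T=\overline S$. Such a vector exists: the rational hyperplane $\mu(S)=\mu(\overline S)$ meets the open positive orthant, and the finitely many hyperplanes to be avoided are distinct from it. Adding one to a coordinate of $2\mu$ in $S$, or to a coordinate in $\overline S$, gives two vectors $\nu$ and $\nu'$ of odd sum. The families $\Gamma_\nu$ and $\Gamma_{\nu'}$ agree, except that the first contains $S$ and the second contains $\overline S$.

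Apply step two to the finite set of all these vectors. The homogeneous polynomial $(\ell_c-\ell_{c'})(\ell_c+\ell_{c'})$ vanishes on the probability simplex, hence identically, and so $\ell_c=\pm\ell_{c'}$. Each $\Gamma_\nu$ contains exactly one set from every complementary pair, which implies that $\ell_{c'^*}=-\ell_{c'}$. After replacing $c'$ by its dual if necessary, we have $\ell_c=\ell_{c'}$.

Let $a=c-c'$. Then $a(\Gamma_\nu)=0$ for all of the chosen vectors, and comparing $\nu$ with $\nu'$ gives $a(S)=a(\overline S)$. Step one gives $a(S)=-a(\overline S)$ for every $S$. Thus $a$ vanishes on all sets other than $\emptyset$ and $V$. Finally, $a(V)=a(\Gamma_\nu)=0$ and $a(\emptyset)=-a(V)=0$.
\end{proof}

Theorems~\ref{thm:class} and~\ref{thm:rigid} answer the question in the introduction: the LOCC monotones of the form $E_c$ correspond one-to-one to the pairs $\{c,c^*\}$ of admissible formulas. In particular, the formulas with a negative coefficient in Proposition~\ref{prop:new} define measures that no non-negative combination of partition formulas defines. By step one, these measures also differ from every non-negative combination of the measures $E_{\sq}(\mathbb G)$.

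\section{Admissible Formulas Bound Energy-Constrained Capacity Regions}
\label{sec:converse}

\subsection{Protocols over a Network of Broadcast Channels}

A network is a finite family of channels $\mathcal N_e$. Each has one sender $i$, who holds the input $X$, and an output $B_j$ for every $j\in V_i$. Some outputs may be trivial. Each channel comes with an energy observable $G_e\geq0$ and a budget $P_e$, where $G_e=0$ describes an unconstrained input.

An $(n,\{d_T\},\varepsilon)$ protocol starts from a pure product state and uses every channel $n$ times, in a fixed order. LOCC channels among all parties act before, between, and after these uses, and local memories may be infinite-dimensional. The average $\overline\rho_e$ of the $n$ input states of $\mathcal N_e$ must satisfy $\Tr\{G_e\overline\rho_e\}\leq P_e$. The final state $\omega$ must satisfy
\begin{equation}
\Vert\sqrt\omega\sqrt\gamma\Vert_1^2\geq1-\varepsilon
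\label{eq:fidelity}
\end{equation}
for some $\gamma$ of the form \eqref{eq:target} with key dimensions $d_T$. A rate tuple $(R_T)$ is \emph{achievable} if there is a sequence of protocols with $n\to\infty$, $\varepsilon\to0$, and $\frac1n\log d_T\to R_T$. The closure of the set of achievable tuples is the secret-key capacity region. Requiring trivial shields gives the entanglement capacity region, which is contained in it.

A \emph{splitting} of a channel is an isometric extension $W:X\to B_{V_i}E'F'$ whose environment is divided into two parts. We use splittings that meet the following condition.

\begin{condition}[Finite Output Entropy]
\label{cond:finite}
For every input state $\rho$ that obeys the energy constraint, each of the systems $B_j$, $E'$, and $F'$ has finite entropy in $W\rho W^\dagger$.
\end{condition}

Whenever these entropies are finite, we set
\begin{equation}
\Lambda_c(W,\rho)=\frac12\sum_{T\subseteq V_i}\big[c(T)H(B_TE')+c^*(T)H(B_TF')\big]_{W\rho W^\dagger}.
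\label{eq:Lambda}
\end{equation}
For finite-dimensional systems, \eqref{eq:two-sided} shows that this equals $\frac12I_c$ of the output when the sender keeps a purification of $\rho$.

\subsection{Lemmas for Channel Uses and Approximate Private States}

The two lemmas below extend the subadditivity inequalities of \cite{TGW14,STW16,DSW18} and the private-state bounds of \cite{C06,YHHHOS09,Wilde16}. Those results cannot be applied term by term to a formula such as \eqref{eq:new}, because the inequality for the subtracted term points the wrong way.

\begin{lemma}[Channel Uses]
\label{lem:channel}
Let $c$ be admissible, and let $W$ be a splitting of a channel with sender $i$.
\begin{enumerate}
\item Let $\psi_{AEF}$ be a pure state with finite entropies, with $X$ a part of $A_i$, and suppose that $\psi_X$ has finite output entropies. Let $\psi'$ result from applying $W$ and adjoining $B_j$ to $A_j$, $E'$ to $E$, and $F'$ to $F$. Then
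\begin{equation}
I_c(\psi')\leq I_c(\psi)+2\Lambda_c(W,\psi_X).
\end{equation}
\item If a countable mixture $\overline\rho=\sum_yp_y\rho^y$ has finite output entropies, then
\begin{equation}
\sum_yp_y\Lambda_c(W,\rho^y)\leq\Lambda_c(W,\overline\rho).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $T\subseteq V_i$, the isometry does not change the states of $A_TE$ and $A_TF$. Applying \eqref{eq:two-sided} to $\psi$ and to $\psi'$, we find that
\begin{equation}
I_c(\psi)+2\Lambda_c(W,\psi_X)-I_c(\psi')
=\sum_{T\subseteq V_i}\big[c(T)I(A_TE;B_TE')+c^*(T)I(A_TF;B_TF')\big]_{\psi'}.
\end{equation}
Both mutual informations are increasing in $T$, so the right-hand side is non-negative by \eqref{eq:increasing}. In the second statement, the difference of the two sides is
$\frac12\sum_{T\subseteq V_i}[c(T)\chi(B_TE')+c^*(T)\chi(B_TF')]$, which is non-negative for the same reason.
\end{proof}

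For the next lemma, define
\begin{equation}
L=\sum_T\log d_T,\qquad
\xi=\Big(2m\sqrt\varepsilon\,L+g(\sqrt\varepsilon)\Big)\sum_S|c(S)| .
\label{eq:error}
\end{equation}

\begin{lemma}[Approximate Private States]
\label{lem:private}
Let $c$ be admissible. Let $\{p_y,\psi^y_{AEF}\}$ be a countable ensemble of pure states in which each of the $m+2$ systems has finite average entropy. If $\omega=\sum_yp_y\psi^y_A$ satisfies \eqref{eq:fidelity}, then
\begin{equation}
\sum_Tw_c(T)\log d_T\leq\frac12\sum_yp_yI_c(\psi^y)+\xi .
\end{equation}
\end{lemma}

\begin{proof}
Write $A_j=K_jA_j'$, where $K_j$ collects the key registers of party $j$ and $A_j'$ collects the shields. For each $T$, select one of the $|T|$ key registers of $\gamma_T$, and let $Z$ consist of the selected registers. For a state $\tau_{AQ}$, define
\begin{equation}
\Delta(\tau)=\sum_Sc(S)\big[H(K_S|A_S'Q)_\tau-H(Z|A_S'Q)_\tau\big].
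\end{equation}
Take $Q=EY$ and $\omega_{AQ}=\sum_yp_y\psi^y_{AE}\otimes|y\rangle\langle y|_Y$. Conditioning on $Y$ averages the conditional entropies, and so
\begin{equation}
\sum_yp_yI_c(\psi^y)-\Delta(\omega)=\sum_yp_y\sum_Sc(S)H(A_S'ZE)_{\psi^y}\geq0 .
\label{eq:Delta-lower}
\end{equation}
The inequality is the last claim of Lemma~\ref{lem:measure}, with the shields as the parties' systems, $ZE$ as the conditioning system, and the other key registers adjoined to $F$.

By Uhlmann's theorem and the Fuchs--van de Graaf inequality, $\gamma$ has an extension with $\frac12\Vert\omega_{AQ}-\gamma_{AQ}\Vert_1\leq\sqrt\varepsilon$. The systems $K_S$ and $Z$ have dimension at most $2^{mL}$. Thus \eqref{eq:afw} gives
\begin{equation}
|\Delta(\omega)-\Delta(\gamma)|\leq2\xi .
\label{eq:Delta-cont}
\end{equation}

It remains to evaluate $\Delta(\gamma)$. Put $U=\bigotimes_TU_T$ and $\Phi=\bigotimes_T\Phi_T$. Because $\Phi$ is pure, the extension has the form $\gamma_{AQ}=U(\Phi\otimes\sigma_{A'Q})U^\dagger$. Suppose first that the shields and $Q$ are finite-dimensional. For a tuple $k$ of key values, let $\sigma^k$ be the correspondingly twisted version of $\sigma_{A'Q}$. Let $h(S)$ be the uniform average of $H(A_S'Q)_{\sigma^k}$ over $k$. The system $Z$ omits at least one register of every key, so it is classical and uniform in the marginal on $ZA'_SQ$. This gives
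\begin{equation}
H(ZA_S'Q)_\gamma=L+h(S).
\end{equation}
To compute $H(K_SA_S'Q)_\gamma$, we distinguish three kinds of sets $T$. If $T\subseteq\overline S$, then $U_T$ acts only on discarded registers. If $T\subseteq S$, then $U_T$ can be undone within $K_SA_S'$, which leaves a pure factor $\Phi_T$. In both of these cases, the key value of $T$ has no effect on $H(A_S'Q)_{\sigma^k}$. If $S$ splits $T$, then the key of $T$ is classical and uniform in the marginal. Therefore
\begin{equation}
H(K_SA_S'Q)_\gamma=\sum_{T:\,S\text{ splits }T}\log d_T+h(S).
\end{equation}
Subtracting and using $\sum_Sc(S)=0$, we obtain
\begin{equation}
\Delta(\gamma)=2\sum_Tw_c(T)\log d_T .
\label{eq:Delta-value}
\end{equation}

In the general case, approximate $\sigma_{A'Q}$ by a state supported on finite-dimensional subspaces of all registers. There are finitely many shield unitaries, one for each $T$ and each key value. On the truncated support, approximate each of them in norm by an isometry into a product of larger finite-dimensional subspaces, and extend it to a unitary on that product. This gives finite-dimensional states of the same form that converge to $\gamma_{AQ}$ in trace norm. By \eqref{eq:afw}, the value \eqref{eq:Delta-value} passes to the limit. Combining \eqref{eq:Delta-lower}, \eqref{eq:Delta-cont}, and \eqref{eq:Delta-value} completes the proof.
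\end{proof}

\subsection{The Upper Bound}

\begin{proposition}
\label{prop:finite-n}
Let $c$ be admissible, and let each $\mathcal N_e$ have a splitting $W_e$ that satisfies Condition~\ref{cond:finite}. Then every $(n,\{d_T\},\varepsilon)$ protocol obeys
\begin{equation}
\sum_Tw_c(T)\log d_T\leq n\sum_e\Lambda_c(W_e,\overline\rho_e)+\xi,
\end{equation}
with $\xi$ defined in \eqref{eq:error}.
\end{proposition}

\begin{proof}
Replace every LOCC channel by its refinement and every channel by its splitting. Collect the outputs $E'$ in a system $E$ and the outputs $F'$ in a system $F$, both initially trivial. Conditioned on the record $y$ so far, the state of $AEF$ is pure at every stage. Its average on $A$ is the state of the original protocol.

We first check that all average entropies are finite. The conditional inputs to $\mathcal N_e$, over all uses and records, form a countable ensemble with average $\overline\rho_e$. By Condition~\ref{cond:finite} and concavity, their output entropies have finite averages. A channel use increases the entropy of each receiver, of $E$, and of $F$ by at most the entropy of the corresponding output. By purity, the sender's entropy is at most the sum of the others. Local measurements do not increase the averages, and so finiteness follows by induction. In particular, all sums over $y$ below converge absolutely.

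The average of $I_c$ is initially zero. It does not increase during LOCC, by Lemma~\ref{lem:measure}. By the two parts of Lemma~\ref{lem:channel}, the $n$ uses of $\mathcal N_e$ increase it by at most $2n\Lambda_c(W_e,\overline\rho_e)$ in total. Applying Lemma~\ref{lem:private} to the final ensemble gives the claim.
\end{proof}

Along a sequence of protocols that achieves a rate tuple, $L/n$ is bounded and hence $\xi/n\to0$. We arrive at the following theorem.

\begin{theorem}
\label{thm:converse}
Let $c$ be admissible, and let each channel $\mathcal N_e$ of a network have a splitting $W_e$ that satisfies Condition~\ref{cond:finite}. Then every tuple in the secret-key capacity region satisfies
\begin{equation}
\sum_Tw_c(T)R_T\leq\sum_e\ \sup_{\rho:\,\Tr\{G_e\rho\}\leq P_e}\Lambda_c(W_e,\rho).
\label{eq:converse}
\end{equation}
\end{theorem}

\begin{remark}
Consider a single finite-dimensional broadcast channel. The average input in Proposition~\ref{prop:finite-n} depends on neither $c$ nor $W$. Passing to a convergent subsequence and then minimizing over finite-dimensional splittings, we obtain one pure input state $\psi$ such that $\sum_Tw_c(T)R_T\leq E_c(\mathcal N(\psi))$ for all admissible $c$. Now $w_c$ is linear in $c$, and $E_{c+c'}\geq E_c+E_{c'}$. By Proposition~\ref{prop:three}, the four inequalities given in \cite{DSW18} for two receivers therefore imply all inequalities of this kind. New ones first appear with three receivers.
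\end{remark}

\section{Capacity Region of Repeater Networks with Five Users}
\label{sec:five}

In this section, every channel $e$ has a single receiver. We identify $e$ with the pair $\{i,j\}$ of its sender and receiver, so that the network is an undirected multigraph on $V$. For a splitting that satisfies Condition~\ref{cond:finite}, let
\begin{equation}
\beta_e=\sup_{\rho:\,\Tr\{G_e\rho\}\leq P_e}\frac12\big[H(B|E')+H(B|F')\big].
\end{equation}
This is the usual squashed entanglement bound for the link \cite{TGW14,DSW18}, and we assume that it is finite.

By \eqref{eq:balance}, the expression \eqref{eq:Lambda} reduces to $\frac12[aH(B|E')+a'H(B|F')]$, where
\begin{equation}
a=\sum_{S\ni j,\ S\not\ni i}c(S),\qquad a'=\sum_{S\ni i,\ S\not\ni j}c(S).
\end{equation}
Equation~\eqref{eq:balance} also gives $a=a'$, so both equal $w_c(e)$, which is non-negative by \eqref{eq:admissible}. Theorem~\ref{thm:converse} thus becomes
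\begin{equation}
\sum_Tw_c(T)R_T\leq\sum_ew_c(e)\beta_e .
\label{eq:links}
\end{equation}

Suppose that some of the parties are users and the others are repeaters, and that only the rates $R_{uv}$ between pairs of users are nonzero. Given edge capacities $\kappa=(\kappa_e)$, let $\Flow(\kappa)$ denote the set of tuples $(R_{uv})$ that can be routed simultaneously as a fractional multicommodity flow. We need the following theorem of Karzanov \cite{Karzanov87}; see also \cite[Chapter~72]{Schrijver03}. \emph{If there are at most five users, then $(R_{uv})\in\Flow(\kappa)$ if and only if}
\begin{equation}
\sum_{\{u,v\}}R_{uv}\operatorname{dist}(f(u),f(v))\leq\sum_{e=\{i,j\}}\kappa_e\operatorname{dist}(f(i),f(j))
\label{eq:karzanov}
\end{equation}
\emph{for every map $f$ from $V$ to the vertices of the complete bipartite graph $K_{2,3}$.} Here $\operatorname{dist}$ is the path distance in $K_{2,3}$.

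\begin{theorem}
\label{thm:five}
Consider a network of point-to-point channels with at most five users and any finite number of repeaters. Let $Q_e$ be the energy-constrained, LOCC-assisted quantum capacity of link $e$, and let $\beta_e$ be as above. The entanglement capacity region $\mathcal Q$ and the secret-key capacity region $\mathcal P$ for pairs of users satisfy
\begin{equation}
\Flow(Q)\subseteq\mathcal Q\subseteq\mathcal P\subseteq\Flow(\beta).
\end{equation}
Suppose in particular that each link is either a $d$-dimensional erasure channel with erasure probability $p$, or a lossless bosonic mode with mean photon number at most $N$, where the parameters may depend on the link. Then
\begin{equation}
\mathcal Q=\mathcal P=\Flow(Q),
\end{equation}
with $Q_e=(1-p)\log d$ or $Q_e=g(N)$, respectively.
\end{theorem}

\begin{proof}
The first inclusion is the standard routing protocol \cite{BAKE20}. Distill Bell pairs on each link at a rate approaching $Q_e$, divide them among the paths of the flow, and swap along each path. The second inclusion holds by definition.

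For the third, fix a map $f$ as in \eqref{eq:karzanov}. Let $\mathbb G$ consist of the non-empty preimages of single vertices, and let $S$ be the preimage of the two-vertex side of $K_{2,3}$. The formula $c=s_{\mathbb G,S}$ is admissible by Proposition~\ref{prop:new}. Its weight on a pair $\{u,v\}$ is zero if $f(u)=f(v)$. It is $2-1=1$ if the images lie on opposite sides, and it is two if they are distinct and lie on the same side. That is,
\begin{equation}
w_c(\{u,v\})=\operatorname{dist}(f(u),f(v)).
\end{equation}
Hence \eqref{eq:links} is exactly \eqref{eq:karzanov} with $\kappa=\beta$, and Karzanov's theorem gives the inclusion.

It remains to find splittings with $\beta_e=Q_e$ for the stated links. For the erasure channel this is known \cite{GEW16}. With $|{\perp}\rangle$ the erasure symbol, the splitting
\begin{equation}
|x\rangle\mapsto\sqrt{1-p}\,|x\rangle_B|{\perp}\rangle_{E'}|0\rangle_{F'}+\sqrt p\,|{\perp}\rangle_B|x\rangle_{E'}|1\rangle_{F'}
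\end{equation}
has $H(B|E')=H(B|F')=(1-p)H(\rho)$. Thus $\beta_e=(1-p)\log d$, and this rate is achieved by sending halves of maximally entangled states and keeping those that arrive. For the lossless mode, trivial $E'$ and $F'$ give $\beta_e=g(N)$. This rate is achieved by concentrating the entanglement of two-mode squeezed vacuum states.
\end{proof}

As an example, take the Okamura--Seymour network \cite{OS81}. It is the graph $K_{2,3}$, with a noiseless qubit channel on each of its six edges. The four pairs of non-adjacent nodes each want rate $R$. All cut bounds allow $R=1$. So do the bounds \eqref{eq:links} for all partition formulas, because $w_{t_{\mathbb G}}=\frac12\sum_{D\in\mathbb G}w_{\delta_D}$. The new formula gives $8R\leq6$. Dividing each demand equally among its shortest paths achieves this, and so the capacity is $R=3/4$. The same value is known for classical network coding on this graph \cite{HKL06,JVY06}. In that model every message occupies an edge, whereas here the parties have a free classical channel and may create multipartite entanglement.

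\begin{remark}
For a pure-loss link of transmissivity $\eta\in(0,1)$, we have $Q_e=g(N)-g((1-\eta)N)$ \cite{P26,FMGL26}, and we can take $\beta_e=g((1+\eta)N/2)-g((1-\eta)N/2)$ \cite{TGW14,DSW18}. Both equal $\eta N\log(1/N)+O(N)$ as $N\to0$. For five users in a fixed pure-loss network, Theorem~\ref{thm:five} therefore shows that swapping is optimal to leading order at low photon number.
\end{remark}

\section{Upper Bounds for the Pure-Loss Bosonic Broadcast Channel}
\label{sec:boson}

Let party $m$ send one mode through a passive linear network whose other inputs are in the vacuum. Receiver $j\in\{1,\ldots,r\}$, where $r=m-1$, obtains a fraction $\eta_j$ of the light. We write $\eta_T=\sum_{j\in T}\eta_j$, and $\eta_E=1-\sum_j\eta_j$ for the lost fraction. The mean input photon number is at most $N$.

\begin{theorem}
\label{thm:boson}
For every admissible $c$ and every $\lambda\in[0,1]$, the secret-key capacity region of the energy-constrained pure-loss broadcast channel satisfies
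\begin{equation}
\sum_Tw_c(T)R_T\leq\frac12\sum_{T\subseteq V_m}\Big[c(T)\,g\big((\eta_T+\lambda\eta_E)N\big)+c^*(T)\,g\big((\eta_T+(1-\lambda)\eta_E)N\big)\Big].
\label{eq:boson}
\end{equation}
\end{theorem}

\begin{proof}
Divide the lost light between $E'$ and $F'$ with a beamsplitter of transmissivity $\lambda$. Each output is a single mode of finite energy, so Condition~\ref{cond:finite} holds.

Let $\rho$ be an input with mean photon number $N'\leq N$, and let $\theta$ be the thermal state with the same mean. A passive unitary turns the state of $B_TE'$ into vacuum modes together with $\mathcal L_\tau(\rho)$, where $\mathcal L_\tau$ is the pure-loss channel of transmissivity $\tau=\eta_T+\lambda\eta_E$. The state $\mathcal L_\tau(\theta)$ is thermal and has the same mean $\tau N'$ as $\mathcal L_\tau(\rho)$. Therefore
\begin{equation}
g(\tau N)-H(B_TE')=\big[g(\tau N)-g(\tau N')\big]+D\big(\mathcal L_\tau(\rho)\Vert\mathcal L_\tau(\theta)\big).
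\label{eq:deficit}
\end{equation}
The bracket is non-decreasing in $\tau$, because $xg'(x)=x\log(1+1/x)$ is increasing. The relative entropy is non-decreasing in $\tau$ by data processing, because $\mathcal L_\tau=\mathcal L_{\tau/\tau'}\circ\mathcal L_{\tau'}$ for $\tau<\tau'$. Thus \eqref{eq:deficit} is an increasing function of $T$, and \eqref{eq:increasing} gives
\begin{equation}
\sum_{T\subseteq V_m}c(T)H(B_TE')\leq\sum_{T\subseteq V_m}c(T)\,g\big((\eta_T+\lambda\eta_E)N\big).
\end{equation}
The same argument applies to $c^*$ and $F'$. The claim now follows from Theorem~\ref{thm:converse}.
\end{proof}

The choice $c=\delta_T$ and $\lambda=1/2$ recovers the broadcast bounds of \cite{DSW18}. To see what the new formulas add, suppose that $\eta_j=\eta/r$ for all $j$. Let all parties generate a conference key at rate $R_0$, and let the sender generate a separate key with each receiver at rate $R$.

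Consider the cut between $j$ receivers and everyone else. The sender's side can split off the light of the other receivers locally. What remains is a pure-loss link that delivers $j\eta N/r$ photons and loses $(1-\eta)N$ photons at full power. The exact capacity of this link \cite{P26,FMGL26} gives the cut bounds
\begin{equation}
R_0+jR\leq C_j,\qquad C_j=g\big((j\eta/r+1-\eta)N\big)-g\big((1-\eta)N\big),\qquad j=1,\ldots,r.
\label{eq:cuts}
\end{equation}

\begin{corollary}
\label{cor:splitter}
Let $r\geq3$ and $N>0$, and define
\begin{equation}
J_j=g\big((j\eta/r+(1-\eta)/2)N\big)-g\big((1-\eta)N/2\big).
\end{equation}
Then every achievable pair $(R_0,R)$ satisfies
\begin{equation}
rR_0+(r+1)R\leq rJ_1+J_r-J_{r-1}.
\label{eq:splitter}
\end{equation}
For all $\eta$ sufficiently close to one, depending on $r$ and $N$, this inequality excludes a pair that satisfies all of the cut bounds \eqref{eq:cuts}.
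\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:boson} with $\lambda=1/2$ and $c=s_{\mathbb G,S}$, where $\mathbb G$ is the partition into singletons and $S=\{1,\ldots,r-1\}$. The weights are $w_c(V)=r$, $w_c(\{j,m\})=1$ for $j<r$, and $w_c(\{r,m\})=2$. On the right-hand side of \eqref{eq:boson}, each receiver's singleton contributes $J_1$, the sender's contributes $J_r$, and the subtracted cut contributes $-J_{r-1}$. This proves \eqref{eq:splitter}.

Now take $R=(C_r-C_1)/(r-1)$ and $R_0=C_1-R$. The function $j\mapsto C_j$ is increasing and concave, with $C_0=0$. Hence these rates are non-negative and satisfy \eqref{eq:cuts}. At $\eta=1$ we have $J_j=C_j$, and the left-hand side of \eqref{eq:splitter} exceeds the right-hand side by
\begin{equation}
\frac{C_r-C_1}{r-1}-(C_r-C_{r-1}).
\end{equation}
This is positive for $r\geq3$, by strict concavity. Both sides are continuous in $\eta$, so the violation persists near $\eta=1$.
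\end{proof}

The difference can be large. Let $\eta=1$, and suppose that every receiver operates at its individual limit, so that $R_0+R=g(N/r)$. The cut bounds then allow a total individual rate $rR$ that tends to $\frac{r}{r-1}\log r$ as $N\to\infty$. The partition bounds add nothing, because at $\eta=1$ they are non-negative combinations of cut bounds. In contrast, \eqref{eq:splitter} and $xg'(x)\leq\log e$ give
\begin{equation}
rR\leq r\big[g(N)-g(N-N/r)\big]\leq r\log\frac{r}{r-1}<2
\end{equation}
for every $N$ and every $r\geq3$.

\section{The Largest Possible Improvement for Conference Key}
\label{sec:limit}

The classification also lets us prove statements about all bounds of this kind at once. Suppose that the parties distill conference key at rate $R_V$ from copies of a finite-dimensional state $\rho$. Applying Lemmas~\ref{lem:measure} and~\ref{lem:private} to copies of a purified extension gives $w_c(V)R_V\leq E_c(\rho)$ for every admissible $c$. The partition formulas give the known bound \cite{YHHHOS09,STW16}
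\begin{equation}
R_V\leq K_{\mathrm{part}}(\rho)=\min_{|\mathbb G|\geq2}\frac{2E_{\sq}(\mathbb G)_\rho}{|\mathbb G|}.
\end{equation}

\begin{theorem}
\label{thm:limit}
For every finite-dimensional $m$-party state $\rho$ and every admissible $c$,
\begin{equation}
E_c(\rho)\geq w_c(V)\,\frac{m}{2(m-1)}\,K_{\mathrm{part}}(\rho).
\label{eq:limit}
\end{equation}
For every even $m\geq4$, there are $\rho$ and $c$ for which the two sides are equal and positive.
\end{theorem}

The proof imitates communication for omniscience \cite{CN04} at the level of set functions. It uses the Dilworth truncation theorem \cite[Chapters~48 and 49]{Schrijver03}: \emph{if $f(S)+f(T)\geq f(S\cup T)+f(S\cap T)$ whenever $S\cap T\neq\emptyset$, then}
\begin{equation}
\max\{x(V):x\in\mathbb R^m,\ x(S)\leq f(S)\text{ for all }S\neq\emptyset\}=\min_{\mathbb G}\sum_{D\in\mathbb G}f(D).
\label{eq:dilworth}
\end{equation}
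Here $x(S)=\sum_{j\in S}x_j$, and the minimum includes the partition with one block.
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $\kappa=\frac{m}{m-1}K_{\mathrm{part}}(\rho)\geq0$. Fix an extension of $\rho$, purified by $F$, and let $h(S)=H(A_S|E)$. This function is submodular by strong subadditivity. For every partition with at least two blocks,
\begin{equation}
\sum_{D\in\mathbb G}h(D)-h(V)\geq2E_{\sq}(\mathbb G)_\rho\geq|\mathbb G|K_{\mathrm{part}}(\rho)\geq(|\mathbb G|-1)\kappa .
\end{equation}
For $f=h-\kappa$, the minimum in \eqref{eq:dilworth} is therefore $h(V)-\kappa$. Let $x$ attain the maximum, and set $u=h-x$. Then $u$ is submodular, $u(\emptyset)=0$, $u(V)=\kappa$, and $u(S)\geq\kappa$ for all $S\neq\emptyset$. By \eqref{eq:balance}, $I_c(A|E)=\sum_Sc(S)u(S)$.

Consider replacing a submodular function $u$ by $u'(S)=\min\{u(S),u(S\cup\{i\})\}$. The function $u'$ is again submodular, as one sees by applying submodularity of $u$ to the two minimizing sets. The difference $u-u'$ vanishes on sets that contain $i$. On subsets of $V_i$ it equals $\max\{0,u(S)-u(S\cup\{i\})\}$, which is increasing by submodularity. By \eqref{eq:increasing}, the replacement does not increase $\sum_Sc(S)u(S)$.

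Performing this replacement for $i=1,\ldots,m$ leads to the function $S\mapsto\min_{T\supseteq S}u(T)$. It equals zero at $\emptyset$ and $\kappa$ everywhere else. Hence
\begin{equation}
I_c(A|E)\geq-c(\emptyset)\kappa .
\end{equation}
The same argument for $c^*$ and the extension $F$ gives $I_c(A|E)=I_{c^*}(A|F)\geq-c(V)\kappa$. Since $w_c(V)=-\frac12[c(\emptyset)+c(V)]$, averaging the two inequalities gives $I_c(A|E)\geq w_c(V)\kappa$. This proves \eqref{eq:limit}.

For equality, place an even number $m\geq4$ of parties on a ring, with one Bell pair between neighbors. Every nontrivial cut has entropy at least two, and single parties attain this value, so $K_{\mathrm{part}}=2$. Take $c=s_{\mathbb G,S}$, where $\mathbb G$ is the partition into singletons and $S$ consists of every second party. Then $E_c=2m-m=m$ and $w_c(V)=m-1$, so both sides of \eqref{eq:limit} equal $m$.
\end{proof}

\section{Conclusion}
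\label{sec:concl}

We determined which linear combinations of conditional entropies become LOCC monotones on finite-dimensional states when they are squashed, and we showed that the duality of \cite{DSW18} accounts for every coincidence among them. For three parties the known formulas generate all of the others. For four or more there are further measures, and each gives an energy-constrained converse for networks with finite output entropies. These converses settle the pairwise capacity region for five users of erasure and lossless links, and they tighten the outer bound for the pure-loss broadcast channel at small loss.

Several questions remain open. We described the admissible cone by inequalities and have not listed its extreme rays for $m\geq4$. We know that the new measures are subadditive, but not whether they are additive. The proof of Theorem~\ref{thm:five} rests on realizing the metric of $K_{2,3}$ as a weight function $w_c$. Identifying all metrics that arise in this way would show how far the method can go in proving the optimality of entanglement swapping. Finally, Theorem~\ref{thm:boson} is only an outer bound, and the exact region of the pure-loss broadcast channel with conference key is still unknown.

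\end{document}
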